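# A Short Convergence Rate Proof for a Projection Algorithm for the Pseudomonotone Generalized Linear Complementarity Problem over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Tang and Ren apply a projection algorithm to the affine variational inequality associated with the generalized linear complementarity problem (GLCP), and state that it converges at the rate $O(1/\sqrt{k})$. We give a short proof that needs neither a polyhedral error bound nor Hoffman's lemma. We assume solvability, pseudomonotonicity, a feasible starting point, and that the constant in the step size rule bounds the quadratic form of the problem matrix. The original proof uses the last condition tacitly, and the theorem is false without it. Under the same assumptions, a separate short argument improves the rate to R-linear.**

***Index Terms*—GLCP, projection algorithm, Fejér monotonicity, convergence rate.**

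## I. INTRODUCTION

Given $M,N\in R^{m\times n}$ and $p,q\in R^m$, put $f(x)=Mx+p$ and $g(x)=Nx+q$. Consider a polyhedral cone $K=\{v\in R^m\mid Av\ge0,\ Bv=0\}$ and its dual cone $K^0=\{u\mid\langle u,v\rangle\ge0\ \ \forall v\in K\}$. The GLCP asks for $x^*\in R^n$ with

$$f(x^*)\in K,\qquad g(x^*)\in K^0,\qquad \langle f(x^*),g(x^*)\rangle=0.\tag{1.1}$$

Liu, Tang and Ren [1] pass from (1.1) to a variational inequality, which they solve by a variant of the method of Solodov and Svaiter [2]. Their main result [1, Theorems 3.1 and 3.2] says that the iterates converge to a solution of that inequality, and that their distance to its solution set is $O(1/\sqrt{k})$.

Rates for methods of this family were derived from error bounds by Solodov [3] and He [4], and [1] takes the same route. Its proof of the error bound [1, Lemma 3.3] requires $\|I-\beta M^TN\|<1$, which fails, for instance, whenever $M^TN$ is singular. The bound itself is true, by results of Robinson [5] and of Luo and Tseng [6], and invoking it gives the simplest complete earlier proof known to us. Its standard proof uses Lagrange multipliers to divide the graph of the residual into convex polyhedra, applies Hoffman's lemma [7] to the pieces containing a zero, and treats the other pieces separately. The recent short treatment in [8, Theorem 4] also rests on a polyhedral subdivision and Hoffman's lemma.

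We show that none of these tools is needed. We move each iterate along the ray from the limit until it reaches a small fixed sphere. This only rescales the residual. Since the distance from the iterates to every solution is nonincreasing (Fejér monotonicity), the moved points lie in a compact set containing no solution. On that set the residual is bounded away from zero, and the rate follows.

The ingredients have precedents. Local homogeneity of piecewise affine maps is classical [9], and we include a proof. The closest argument we know is that of Lins [10, Theorem 4.2], who combines homogeneity at the limit with compactness. He requires the iteration map to be nonexpansive and piecewise affine, whereas we need only the residual to be piecewise affine. That Fejér monotonicity restricts the directions from which a sequence can reach its limit was shown by Bauschke, Krishan Lal and Wang [11], extending work of Rockafellar. Our contribution is to combine these two ideas so that they replace the error bound. Lemma 3.1 and Theorem 3.1 below are the standard argument of [2], also used in [1].

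Section II describes the variational inequality and its residual. Section III states the algorithm, proves the main result of [1], and then improves the rate. Section IV concludes.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, $M^T$ is the transpose of $M$, and $P_C$ is the projection onto a nonempty closed convex set $C$.

## II. REFORMULATION OF THE PROBLEM GLCP

Put $Q=M^TN$, $F(x)=Qx+M^Tq$ and $\Omega=\{x\mid f(x)\in K\}$. Let $\Omega^*$ be the set of $x^*\in\Omega$ satisfying

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in\Omega.\tag{2.1}$$

Every solution $x^*$ of (1.1) lies in $\Omega^*$, since the left side of (2.1) then equals $\langle g(x^*),f(x)\rangle\ge0$. The converse holds if $K\subseteq f(R^n)$, as one sees by taking $f(x)=f(x^*)+v$ with $v\in K$, and then $f(x)=0$. We do not need the converse, because Theorems 3.1 and 3.2 of [1], like ours, are statements about $\Omega^*$. The arguments below apply to any affine map $F$ with linear part $Q$ and any polyhedron $\Omega$.

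Recall that $P_C$ is nonexpansive, and that $P_C(u)$ is the unique point of $C$ with

$$\langle u-P_C(u),\,v-P_C(u)\rangle\le0\qquad\forall v\in C.\tag{2.2}$$

Hence, for fixed $\beta>0$, the residual

$$r(x)=x-P_\Omega(x-\beta F(x))$$

is Lipschitz continuous on $R^n$, and its zero set is exactly $\Omega^*$. Polyhedrality enters only through the next fact.

**Proposition 2.1** For each $\hat x\in\Omega^*$ there is $\varepsilon>0$ such that

$$r(\hat x+th)=t\,r(\hat x+h)\qquad\text{whenever }\|h\|\le\varepsilon,\ 0<t\le1.\tag{2.3}$$

**Proof** Given $u$, let $E$ be the affine set on which all constraints of $\Omega$ active at $P_\Omega(u)$ hold with equality. Points of $E$ near $P_\Omega(u)$ belong to $\Omega$. So $P_\Omega(u)$ is a local, hence global, minimizer of $\|\cdot-u\|^2$ on $E$, that is, $P_\Omega(u)=P_E(u)$. Consequently, at each point, $r$ agrees with one of the finitely many affine maps $\ell_E(x)=x-P_E(x-\beta F(x))$.

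By continuity, there is $\varepsilon>0$ such that no $\ell_E$ with $\ell_E(\hat x)\ne0$ agrees with $r$ anywhere in the ball $\|x-\hat x\|\le\varepsilon$. For the other maps, $\ell_E(\hat x+th)/t$ does not depend on $t$. Thus, for $\|h\|\le\varepsilon$, the continuous function $t\mapsto r(\hat x+th)/t$ takes finitely many values on $(0,1]$, and so is constant. ∎

## III. ALGORITHM AND CONVERGENCE ANALYSIS

**Assumption 3.1**

(a) $\Omega^*\neq\emptyset$, and $F$ is pseudomonotone on $\Omega$: for $x,y\in\Omega$, $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

(b) The constant $\lambda\ge0$ satisfies $\langle Qv,v\rangle\le\lambda\|v\|^2$ for all $v\in R^n$.

**Algorithm 3.1** ([1])

Step 0. Choose $\sigma,\gamma,\beta\in(0,1)$ and $x^{-1}=x^0\in\Omega$. Set $k=0$.

Step 1. Put $z^k=P_\Omega(x^k-\beta F(x^k))$ and $r^k=r(x^k)=x^k-z^k$. Stop if $r^k=0$.

Step 2. Let $\eta_k$ be the largest of $1,\gamma,\gamma^2,\dots$ for which

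$$\langle F(x^k),r^k\rangle\ge(\sigma+\eta_k\lambda)\|r^k\|^2.\tag{3.1}$$

Put $y^k=(1-\eta_k)x^k+\eta_kz^k$ and $x^{k+1}=P_{\Omega_k}(x^k)$, where

$$\Omega_k=\{x\in\Omega\mid\langle F(y^k),x-y^k\rangle\le0,\ \ \langle x^{k-1}-x^k,x-x^k\rangle\le0\}.$$

Increase $k$ by one and return to Step 1.

**Remark 3.1** Assumption 3.1(b) does not restrict the problem, since $\lambda=\|Q\|$ always satisfies it. In [1] the constant is written $|\lambda|_{max}$ and described through the eigenvalues of $Q$, and the inequality in (b) is used in [1, (3.7) and (3.12)]. Like [1], we use it only for $v=r^k$. We also write $x^0\in\Omega$, which Step 1 of [1] requires, in place of the printed $x^0\ge0$.

The spectral radius of $Q$ satisfies (b) if $Q$ is symmetric. For nonsymmetric $Q$, that choice can make the theorem false. Take

$$K=R^2,\qquad M=I,\qquad N=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad q=-p=(1,1)^T.$$

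Then $F$ is monotone, the only solution is $(1,-1)^T$, and the spectral radius is $1$. With $\lambda=1$, $\sigma=\beta=\frac12$ and $x^0=0$, we get $r^0=(\frac12,\frac12)^T$, $\eta_0=1$ and $F(y^0)=(-\frac12,\frac12)^T$. Hence $x^0\in\Omega_0$, and $x^k=0$ for all $k$. So (b) cannot simply be omitted.

If the algorithm stops, then $x^k\in\Omega^*$. The theorems below concern infinite sequences.

**Lemma 3.1** Under Assumption 3.1, Algorithm 3.1 is well defined, and there is $\eta>0$ such that, at every iteration and for all $x^*\in\Omega^*$,

$$\langle F(y^k),x^k-x^{k+1}\rangle\ge\eta\langle F(y^k),r^k\rangle\ge\eta\sigma\|r^k\|^2,\tag{3.2}$$

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\|x^k-x^{k+1}\|^2.\tag{3.3}$$

**Proof** Fix a power $\eta\le1$ of $\gamma$ with $\sigma+\eta\lambda\le1$. Applying (2.2) with $u=x^k-\beta F(x^k)$ and $v=x^k\in\Omega$ gives $\langle F(x^k),r^k\rangle\ge\beta^{-1}\|r^k\|^2\ge\|r^k\|^2$. So $\eta_k$ exists and $\eta_k\ge\eta$.

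Let $x^*\in\Omega^*$. Since $y^k\in\Omega$, pseudomonotonicity shows that $x^*$ satisfies the first inequality defining $\Omega_k$. The second is trivial for $k=0$, and for $k\ge1$ it follows inductively from (2.2) and $x^*\in\Omega_{k-1}$. Thus $x^*\in\Omega_k$, and $x^{k+1}$ exists. By (2.2), $\langle x^k-x^{k+1},x^*-x^{k+1}\rangle\le0$, which is equivalent to (3.3).

Finally, $x^k-y^k=\eta_kr^k$, so (3.1) and Assumption 3.1(b) give

$$\langle F(y^k),r^k\rangle=\langle F(x^k),r^k\rangle-\eta_k\langle Qr^k,r^k\rangle\ge\sigma\|r^k\|^2.$$

Since $x^{k+1}\in\Omega_k$, we also have $\langle F(y^k),x^k-x^{k+1}\rangle\ge\langle F(y^k),x^k-y^k\rangle=\eta_k\langle F(y^k),r^k\rangle$. This proves (3.2). ∎

**Theorem 3.1** Under Assumption 3.1, every infinite sequence $\{x^k\}$ produced by Algorithm 3.1 converges to a point $\hat x\in\Omega^*$.

**Proof** By (3.3), $\{x^k\}$ is bounded. Hence so are $\{z^k\}$ and $\{y^k\}$, and $\|F(y^k)\|\le L$ for some $L>0$. By (3.2), $\|x^k-x^{k+1}\|\ge(\eta\sigma/L)\|r^k\|^2$. With $a=(\eta\sigma/L)^2$, (3.3) yields

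$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-a\|r^k\|^4\qquad\forall x^*\in\Omega^*.\tag{3.4}$$

Therefore $r^k\to0$, and any cluster point $\hat x$ lies in $\Omega^*$. The sequence $\|x^k-\hat x\|$ is then nonincreasing and has a subsequence tending to zero, so $x^k\to\hat x$. ∎

Write $d_k=\|x^k-\hat x\|$, which is positive because $r^k\ne0$. The following lemma replaces the error bound.

**Lemma 3.2** In the setting of Theorem 3.1, there is $\mu>0$ such that $\|r^k\|\ge\mu d_k$ for all $k$.

**Proof** Take $\varepsilon$ from Proposition 2.1 and consider the compact set

$$S=\{w\in R^n\mid\|w-\hat x\|=\varepsilon,\ \ \|w-x^*\|\ge\|\hat x-x^*\|\ \ \forall x^*\in\Omega^*\}.$$

No $w\in S$ lies in $\Omega^*$, since the choice $x^*=w$ would give $0\ge\varepsilon$. Hence $\|r\|\ge\delta$ on $S$ for some $\delta>0$.

Suppose $d_k\le\varepsilon$, and put $w^k=\hat x+(\varepsilon/d_k)(x^k-\hat x)$, so that $x^k$ lies on the segment $(\hat x,w^k]$. If $\|w^k-x^*\|<\|\hat x-x^*\|$ for some $x^*\in\Omega^*$, convexity of the norm gives $\|x^k-x^*\|<\|\hat x-x^*\|$. This is impossible, because by (3.3) the distances from the iterates to $x^*$ decrease to $\|\hat x-x^*\|$. Thus $w^k\in S$, and (2.3) gives

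$$\|r^k\|=\frac{d_k}{\varepsilon}\,\|r(w^k)\|\ge\frac{\delta}{\varepsilon}\,d_k.$$

Only finitely many $k$ have $d_k>\varepsilon$. Since $r^k\ne0$, a smaller constant covers these too. ∎

**Theorem 3.2** Under Assumption 3.1, for every infinite sequence $\{x^k\}$ produced by Algorithm 3.1, with limit $\hat x$, there is $c_1>0$ such that

$$\operatorname{dist}(x^k,\Omega^*)\le\|x^k-\hat x\|\le\frac{c_1}{\sqrt{k+1}}\qquad\forall k\ge0.$$

**Proof** By (3.4) with $x^*=\hat x$ and Lemma 3.2, $d_k^2-d_{k+1}^2\ge a\mu^4d_k^4\ge a\mu^4d_k^2d_{k+1}^2$. Dividing gives $d_{k+1}^{-2}-d_k^{-2}\ge a\mu^4$. Summing, we obtain $d_k^{-2}\ge(k+1)\min\{d_0^{-2},a\mu^4\}$. ∎

This completes the proof of the main result of [1]. The same two lemmas also give a better rate.

**Theorem 3.3** In the setting of Theorem 3.2, there are $c>0$ and $\theta\in(0,1)$, depending on the sequence, such that $\|x^k-\hat x\|\le c\,\theta^k$ for all $k$.

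**Proof** Put $e_k=\langle F(\hat x),x^k-\hat x\rangle\ge0$ and $s_k=\langle F(y^k),r^k\rangle$. By (3.2) and Lemma 3.2, $s_k\ge\sigma\mu^2d_k^2$. Since $r$ and $F$ are Lipschitz and $r(\hat x)=0$, the vectors

$$r^k,\qquad z^k-\hat x,\qquad F(x^k)-F(\hat x),\qquad F(y^k)-F(\hat x)$$

all have norm $O(d_k)$, and hence $O(\sqrt{s_k})$, uniformly in $k$.

By (2.2) with $u=x^k-\beta F(x^k)$ and $v=\hat x$, we have $\beta\langle F(x^k),z^k-\hat x\rangle\le\langle r^k,z^k-\hat x\rangle=O(s_k)$. Moreover,

$$e_k=\langle F(\hat x),r^k\rangle+\langle F(\hat x),z^k-\hat x\rangle=s_k+\langle F(x^k),z^k-\hat x\rangle+O(s_k).$$

So there is $c_2>0$ with

$$e_k+d_k^2\le c_2s_k\qquad\forall k.\tag{3.5}$$

Choose $c_3>0$ with $\|F(y^k)-F(\hat x)\|\le c_3\sqrt{s_k}$ for all $k$, and put $\kappa=c_3^2/(2\eta)$. By (3.2), Young's inequality and (3.3),

$$\begin{aligned}\eta s_k&\le e_k-e_{k+1}+c_3\sqrt{s_k}\,\|x^k-x^{k+1}\|\\&\le e_k-e_{k+1}+\tfrac{\eta}{2}s_k+\kappa(d_k^2-d_{k+1}^2).\end{aligned}$$

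In view of (3.5), the positive numbers $V_k=e_k+\kappa d_k^2$ therefore satisfy

$$V_k-V_{k+1}\ge\frac{\eta}{2}s_k\ge\frac{\eta}{2c_2(1+\kappa)}V_k.$$

Thus $V_k$ decreases geometrically, and the claim follows from $d_k^2\le V_k/\kappa$. ∎

## IV. CONCLUSION

Under Assumption 3.1, the convergence and rate theorems of [1] follow from the projection inequality, the local homogeneity of the residual, and compactness. The convergence is in fact R-linear. The simplification comes from estimating the residual only along the generated sequence, so we neither use nor reprove the error bound at arbitrary points. As in the statement of [1, Theorem 3.2], the constants may depend on the sequence and are not explicit.
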